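\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\perm}{\operatorname{perm}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\lift}{\theta^{\uparrow\bP}}
\newcommand{\Cav}{\overline{C}}
\newcommand{\defeq}{\triangleq}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\title{Bounding the Degree-$M$ Bethe Permanent\\ by Switching Two Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smarandache and Haenggi stated that every degree-$M$ lifting $\lift$ of a
non-negative $m\times m$ matrix $\theta$ satisfies
$\perm(\lift)\leq\perm(\theta)^M$, and that consequently
$\perm_{\mathrm B}(\theta)\leq\perm_{\mathrm B,M}(\theta)\leq\perm(\theta)$.
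Their proof is incomplete. We prove the second statement, for all $\theta$ and
$M$, by exchanging two colors along a path. The argument is short and
self-contained, whereas the known proof of the upper bound relies on Schrijver's
permanental inequality. We do \emph{not} prove the first statement in full. We
prove it, coefficient by coefficient, for every lifting when $m\leq3$, and for
all but a fraction $O(1/M)$ of the liftings when $m$ is fixed and $M\to\infty$.
\end{abstract}

\begin{IEEEkeywords}
Bethe permanents, graph covers, Kempe chains, matrix lifts, permanents.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Permanents and Bethe permanents}

The Bethe permanent is an efficiently computable approximation to the permanent
of a non-negative matrix. Vontobel~\cite{V} described it in terms of the average
permanent of the liftings $\lift$ of the matrix. He conjectured that every
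lifting of degree $M$ satisfies
\begin{equation}\label{eq:strong}
  \perm(\lift)\leq\perm(\theta)^M
\end{equation}
and, more weakly, that this holds on average over $\bP$. The weaker statement is
the upper bound in
\begin{equation}\label{eq:bethe}
  \perm_{\mathrm B}(\theta)\leq\perm_{\mathrm B,M}(\theta)\leq\perm(\theta).
\end{equation}

Inequality~\eqref{eq:strong} is the main theorem of Smarandache and
Haenggi~\cite{SH}, who give~\eqref{eq:bethe} as its consequence. Huang, Kashyap,
and Vontobel~\cite[Sec.~II]{HKV} report that the proof in~\cite{SH} is
incomplete, and our appendix exhibits a lifting on which its key map breaks down.
We know of no complete proof of~\eqref{eq:strong}, and \emph{this paper falls
short of one}. We prove the following.
\begin{itemize}
\item Both inequalities in~\eqref{eq:bethe} hold for every non-negative $\theta$
and every $M$ (Theorem~\ref{thm:bethe}). The inequalities are known; our
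contribution is a simpler proof.
\item For each size $m$ there is a constant $c_m$ such that all but a fraction
at most $c_m/M$ of the choices of $\bP$ satisfy~\eqref{eq:strong} for every
non-negative $m\times m$ matrix $\theta$ at once (Corollary~\ref{cor:most}).
\item If $m\leq3$, then~\eqref{eq:strong} holds for every $M$ and every $\bP$
(Theorem~\ref{thm:three}).
\end{itemize}
None of our proofs relies on a result of the papers we cite.

\subsection{Related work}

Gurvits~\cite{G} derived $\perm_{\mathrm B}(\theta)\leq\perm(\theta)$ from an
inequality of Schrijver~\cite{S98}. Later proofs use real stable
polynomials~\cite{AO,SV} or limits of repeated $2$-lifts~\cite{C,L}. The work
closest to ours is~\cite{HKV}, which proves the upper bound in~\eqref{eq:bethe}
coefficient by coefficient. That proof also uses Schrijver's inequality, and its
authors ask for a more basic one. Lemmas~\ref{lem:count} and~\ref{lem:switch}
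below provide it. The lower bound in~\eqref{eq:bethe} can also be obtained by
applying Gurvits's theorem to $\lift$.

For individual liftings, \eqref{eq:strong} is known when $\theta$ is the all-one
matrix~\cite{V} and when $M=2$, by Csikv\'ari~\cite[Lemma~4.2]{C} and, with
weights, Lelarge~\cite{L}. The general case would settle a conjecture of
Csikv\'ari and Imolay on Eulerian orientations of graph
covers~\cite[Lemma~3.1 and Conjecture~6.1]{CI}.

Our method combines two existing ideas. Exchanging two colors along a path (a
Kempe chain), with a parity argument to control where the path ends, is the
classical proof of K\H{o}nig's edge-coloring theorem~\cite{K}. Imposing
constraints one edge at a time, and bounding the cost of each by such an
exchange, is how Csikv\'ari and Lin~\cite{CL} bound the number of vertex
colorings of a bipartite graph. We apply these ideas to colorings in which the
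two ends of an edge are colored separately.

\subsection{Paper outline}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:count} expresses
the relevant coefficients as numbers of colorings, and Section~\ref{sec:switch}
contains the switching argument. Section~\ref{sec:average} treats the average
lifting and most liftings, Section~\ref{sec:three} treats $m\leq3$, and
Section~\ref{sec:bethe} proves~\eqref{eq:bethe}. A reader interested only
in~\eqref{eq:bethe} needs just Lemmas~\ref{lem:count} and~\ref{lem:switch} and
Theorems~\ref{thm:average} and~\ref{thm:bethe}. Section~\ref{sec:conclusions}
states what remains unproved.

\subsection{Notations and definitions}\label{sec:notation}

Let $[M]\defeq\{1,\dots,M\}$, and let $E\defeq[m]\times[m]$ be the set of
positions of an $m\times m$ matrix. The permanent of $\theta=(\theta_{ij})$ is
$\perm(\theta)\defeq\sum_\sigma\prod_i\theta_{i\sigma(i)}$, where $\sigma$ runs
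over the permutations of $[m]$.

\begin{definition}
Let $\bP=(\pi_{ij})_{(i,j)\in E}$ be an array of permutations of $[M]$. The
\emph{lifting} $\lift$, of \emph{degree} $M$, has rows and columns indexed by
$[m]\times[M]$. Its entry in row $(i,a)$ and column $(j,b)$ is $\theta_{ij}$ if
$b=\pi_{ij}(a)$, and $0$ otherwise. For non-negative $\theta$, the
\emph{degree-$M$ Bethe permanent} and the \emph{Bethe permanent} are
\[
 \perm_{\mathrm B,M}(\theta)\defeq\big\langle\perm(\lift)\big\rangle^{1/M},
 \qquad
 \perm_{\mathrm B}(\theta)\defeq\limsup_{M\to\infty}\perm_{\mathrm B,M}(\theta),
\]
where $\langle\cdot\rangle$ is the average over all $(M!)^{m^2}$ arrays $\bP$.
\end{definition}

These are the definitions used in~\cite{SH}. When we regard the $\theta_{ij}$ as
indeterminates, $p\preceq q$ means that the polynomial $q-p$ has non-negative
coefficients. This implies $p\leq q$ at every non-negative $\theta$.

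\section{The Permanent of a Matrix-Lift}

\subsection{Exponent matrices and their colorings}\label{sec:count}

An \emph{exponent matrix} of degree $M$ is a matrix $R=(r_e)_{e\in E}$ of
non-negative integers whose row and column sums all equal $M$. Put
$\theta^R\defeq\prod_e\theta_e^{r_e}$, with $0^0=1$. A term of $\perm(\lift)$
takes $M$ entries from each block row and from each block column, so we can
define coefficients by
\[
 \perm(\lift)=\sum_R C_{\bP}(R)\,\theta^R,\qquad
 \perm(\theta)^M=\sum_R C(R)\,\theta^R,\qquad
 \Cav(R)\defeq\big\langle C_{\bP}(R)\big\rangle .
\]

\begin{definition}
Call the elements of $[M]$ \emph{colors}. A \emph{coloring} of $R$ assigns to
each $e\in E$ two sets of colors $A_e$ and $B_e$, both of size $r_e$, so that
\begin{itemize}
\item for each $i$, the sets $A_{i1},\dots,A_{im}$ partition $[M]$;
\item for each $j$, the sets $B_{1j},\dots,B_{mj}$ partition $[M]$.
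\end{itemize}
Empty parts are allowed. For $K\subseteq E$, let $X_K$ be the set of colorings of
$R$ with $A_e=B_e$ for all $e\in K$.
\end{definition}

The next lemma is the usual count of matchings in a graph cover;
compare~\cite{V,HKV}.

\begin{lemma}\label{lem:count}
For every exponent matrix $R$ of degree $M$, we have $C(R)=|X_E|$ and
\begin{equation}\label{eq:formula}
 \Cav(R)=\frac{|X_\emptyset|}{\prod_{e\in E}\binom{M}{r_e}}
        =(M!)^{2m}\prod_{e\in E}\frac{(M-r_e)!}{M!\;r_e!}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
In a term of $\perm(\lift)$, each row $(i,a)$ selects a block column $j$, and
with it the column $(j,\pi_{ij}(a))$. Let $A_{ij}$ be the set of $a$ for which
row $(i,a)$ selects $j$, and let $B_{ij}=\pi_{ij}(A_{ij})$. Every column is used
exactly once if and only if $B_{1j},\dots,B_{mj}$ partition $[M]$ for every $j$.
Hence $C_{\bP}(R)$ is the number of colorings of $R$ with $\pi_e(A_e)=B_e$ for
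all $e$.

If every $\pi_e$ is the identity, then $\lift$ is, up to reordering, a direct sum
of $M$ copies of $\theta$. This gives $C(R)=|X_E|$. If the $\pi_e$ are
independent and uniform, then for each coloring the events $\pi_e(A_e)=B_e$ are
independent, with probabilities $1/\binom{M}{r_e}$. Finally,
$|X_\emptyset|=\big((M!)^m/\prod_e r_e!\big)^2$.
\end{IEEEproof}

\begin{example}
Let $m=M=3$ and let $R$ be the all-one matrix. Then $X_E$ is the set of Latin
squares of order $3$, so $C(R)=12$, while $\Cav(R)=6^6/3^9=64/27$.
\end{example}

\subsection{Switching two colors}\label{sec:switch}

We pass from $X_\emptyset$ to $X_E$ by imposing the equalities $A_e=B_e$ one at a
time. Each step retains at least the fraction of colorings that it would retain
if $A_e$ and $B_e$ were independent and uniform.

\begin{lemma}\label{lem:switch}
For every exponent matrix $R$ of degree $M$, every $K\subseteq E$, and every
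$e\in E\setminus K$,
\[
  |X_K|\leq\binom{M}{r_e}\,|X_{K\cup\{e\}}| .
\]
\end{lemma}

\begin{IEEEproof}
For sets $S,T$ of $r_e$ colors, let $n(S,T)$ be the number of colorings in $X_K$
with $A_e=S$ and $B_e=T$. We claim that
\begin{equation}\label{eq:step}
 n(S,T)\leq n\big((S\setminus\{a\})\cup\{b\},\,T\big)
 \qquad\text{for } a\in S\setminus T,\ b\in T\setminus S .
\end{equation}
Repeated use of~\eqref{eq:step} gives $n(S,T)\leq n(T,T)$, and summing over $S$
and $T$ proves the lemma.

Take a coloring counted by $n(S,T)$. Form a graph whose vertices are those
symbols $A_f,B_f$ ($f\in E$) whose sets contain exactly one of $a$ and $b$. We
say that the vertex \emph{holds} that color. There are two kinds of edges.
\begin{enumerate}
\item Each partition $A_{i1},\dots,A_{im}$ or $B_{1j},\dots,B_{mj}$ contains
either no vertex or exactly two, holding different colors. In the latter case,
join the two.
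\item For $f\in K$, either neither of $A_f,B_f$ is a vertex or both are, holding
the same color. In the latter case, join the two.
\end{enumerate}
Every vertex meets exactly one edge of the first kind and at most one of the
second. The vertices $A_e$ and $B_e$ meet none of the second kind. So the
component of $A_e$ is a path that starts at $A_e$ and alternates between the two
kinds. Along it, the letters and the colors held repeat with period four:
\[
 (A,a)\xrightarrow{\;1\;}(A,b)\xrightarrow{\;2\;}(B,b)
 \xrightarrow{\;1\;}(B,a)\xrightarrow{\;2\;}(A,a)\xrightarrow{\;1\;}\cdots .
\]
The path could enter $B_e$ only by an edge of the first kind, and then $B_e$
would hold $a$. Since $B_e$ holds $b$, it is not on the path.

Exchange $a$ and $b$ in every set on the path. Sizes do not change, and the two
ends of each edge change together, so the result is a coloring in $X_K$. It has
$A_e=(S\setminus\{a\})\cup\{b\}$ and $B_e=T$. The graph is unchanged, so
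repeating the exchange recovers the original coloring. The map is therefore
injective, which proves~\eqref{eq:step}.
\end{IEEEproof}

\subsection{Upper bounding the permanent of a random lifting}\label{sec:average}

\begin{theorem}\label{thm:average}
For every exponent matrix $R$ of degree $M$ and every $e\in E$,
\[
  \binom{M}{r_e}\,\Cav(R)\leq C(R).
\]
In particular, $\big\langle\perm(\lift)\big\rangle\preceq\perm(\theta)^M$.
\end{theorem}

\begin{IEEEproof}
Applying Lemma~\ref{lem:switch} to the positions $f\neq e$ in turn gives
\[
  |X_\emptyset|\leq|X_{E\setminus\{e\}}|\prod_{f\neq e}\binom{M}{r_f}.
\]
Each color lies in exactly $m$ of the sets $A_f$ and in exactly $m$ of the sets
$B_f$. So the equalities $A_f=B_f$ for $f\neq e$ force $A_e=B_e$; that is,
$X_{E\setminus\{e\}}=X_E$. Now apply Lemma~\ref{lem:count}.
\end{IEEEproof}

\begin{remark}
For a $0$-$1$ matrix $R$, the inequality $\Cav(R)\leq C(R)$ says that a simple
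$M$-regular bipartite graph on $2m$ vertices has at least $\big((M!)^2/M^M\big)^m$
proper edge colorings with $M$ colors. This is Schrijver's bound~\cite{S82,S98}.
\end{remark}

The spare binomial factor in Theorem~\ref{thm:average} is enough to control most
individual liftings when $M$ is large compared with $m$.

\begin{corollary}\label{cor:most}
Let $c_m\defeq\sum_{k\geq1}k\,(2k+2)^{m^2}2^{1-k}$, which is finite. The fraction
of arrays $\bP$ of degree $M$ for which $\perm(\lift)\preceq\perm(\theta)^M$
fails is at most $c_m/M$.
\end{corollary}

\begin{IEEEproof}
For an exponent matrix $R$, put $k=\max_e\min\{r_e,M-r_e\}$. If $k=0$, then $R$
is $M$ times a permutation matrix, and $C_{\bP}(R)=C(R)=1$ for every $\bP$.
Otherwise $1\leq k\leq M/2$. By Markov's inequality and
Theorem~\ref{thm:average}, the fraction of arrays with $C_{\bP}(R)>C(R)$ is then
at most
\[
  \binom{M}{k}^{-1}\leq\Big(\frac kM\Big)^{k}\leq\frac{k\,2^{1-k}}{M}.
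\]
At most $(2k+2)^{m^2}$ exponent matrices have a given value of $k$. Summing over
$R$ completes the proof.
\end{IEEEproof}

\subsection{Upper bounding the permanent of every lifting when $m\leq3$}
\label{sec:three}

For small base matrices no lifting has to be excluded. The argument is
independent of the preceding ones.

\begin{theorem}\label{thm:three}
If $m\leq3$, then $\perm(\lift)\preceq\perm(\theta)^M$ for every $M$ and every
array $\bP$ of degree $M$.
\end{theorem}

\begin{IEEEproof}
By taking the direct sum of $\theta$ with an identity matrix, we may assume that
$m=3$. Put
\[
 q_{ij}\defeq\theta_{i1}\theta_{j2}+\theta_{j1}\theta_{i2}\quad(i\neq j),
 \qquad q_{ii}\defeq\theta_{i1}\theta_{i2}.
\]
Expand $\perm(\lift)$ along the $M$ columns of the third block column. Each of
them selects one of the three block rows. If $s_i$ of them select block row $i$,
the selection contributes
$\theta_{13}^{s_1}\theta_{23}^{s_2}\theta_{33}^{s_3}\perm(Q)$, where the
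remaining $2M\times2M$ matrix $Q$ has $M-s_i$ rows from block row $i$. It
suffices to prove
\begin{equation}\label{eq:Q}
 \perm(Q)\preceq q_{23}^{s_1}\,q_{13}^{s_2}\,q_{12}^{s_3},
\end{equation}
because summing over the $3^M$ selections then gives the bound
$(\theta_{13}q_{23}+\theta_{23}q_{13}+\theta_{33}q_{12})^M=\perm(\theta)^M$.

View the columns of $Q$ as the vertices of a bipartite multigraph whose sides are
block columns $1$ and $2$. A row from block row $i$ is an edge of \emph{type} $i$
joining the columns of its two non-zero entries. Edges with a common vertex have
different types. A term of $\perm(Q)$ is a bijection from edges to vertices that
sends each edge to one of its ends. An edge of type $i$ sent to side $l$
contributes the factor $\theta_{il}$.

We may assume that such a bijection exists. Then every component has as many
edges as vertices, so it contains exactly one cycle, of even length (possibly
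two). Removing leaves repeatedly shows that the image of every edge outside the
cycles is forced. Each cycle must be assigned in one of its two directions, so
its consecutive edges go to opposite sides. The cycles contain equally many
vertices of the two sides, and hence equally many forced edges go to each side.

Split each cycle into pairs of consecutive edges, and pair the edges forced to
side $1$ with those forced to side $2$. This gives $M$ pairs. Every term sends
the two edges of each pair to opposite sides, and a pair of equal types is
necessarily a forced pair. Therefore $\perm(Q)\preceq\prod q_{ij}$, with one
factor for each pair, subscripted by the types of its edges. In this product the
subscript $i$ occurs $M-s_i\leq M$ times.

If $q_{ii}$ is a factor, the other $M-1$ factors contain the subscript $i$ at
most $M-2$ times, so one of them is some $q_{jk}$ with $j,k\neq i$. Whether or
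not $j=k$,
\[
 q_{ii}\,q_{jk}\preceq
 \theta_{i1}\theta_{i2}\,(\theta_{j1}\theta_{k2}+\theta_{k1}\theta_{j2})
 \preceq q_{ij}\,q_{ik}.
\]
Replacing $q_{ii}q_{jk}$ by $q_{ij}q_{ik}$ preserves the number of occurrences of
each subscript and reduces the number of factors with equal subscripts. When no
such factor is left, exactly $s_i$ factors lack the subscript $i$, and the
product is the right side of~\eqref{eq:Q}.
\end{IEEEproof}

\subsection{Bounding the degree-$M$ Bethe and Bethe permanents}\label{sec:bethe}

\begin{theorem}\label{thm:bethe}
For every non-negative square matrix $\theta$ and every $M\geq1$,
\[
  \perm_{\mathrm B}(\theta)\leq\perm_{\mathrm B,M}(\theta)\leq\perm(\theta).
\]
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:average} on taking $M$th roots.

For the lower bound, fix an array $\bP$ of degree $M$ and an integer $N\geq1$.
There are at most $(N+1)^{m^2}$ exponent matrices of size $m$ and degree $N$, so
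one of them satisfies
\[
  \Cav(R)\,\theta^R\geq(N+1)^{-m^2}\perm_{\mathrm B,N}(\theta)^N .
\]
Its lifting $R'\defeq R^{\uparrow\bP}$ is an exponent matrix of size $mM$ and
degree $N$. It contains each entry of $R$ exactly $M$ times, and its other
entries are zero. Zero entries contribute the factor $1$ to~\eqref{eq:formula},
so $\Cav(R')=\Cav(R)^M$. Likewise $(\lift)^{R'}=(\theta^R)^M$. The upper bound,
applied to the matrix $\lift$ in degree $N$, now gives
\[
 \perm(\lift)^N\geq\perm_{\mathrm B,N}(\lift)^N
 \geq\Cav(R')\,(\lift)^{R'}
 \geq(N+1)^{-m^2M}\perm_{\mathrm B,N}(\theta)^{NM}.
\]
Taking $N$th roots and the upper limit as $N\to\infty$, we obtain
$\perm(\lift)\geq\perm_{\mathrm B}(\theta)^M$. Averaging over $\bP$ finishes the
proof.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

One exchange of two colors proves the bounds~\eqref{eq:bethe} for all
non-negative matrices and all degrees, without Schrijver's inequality, stable
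polynomials, or graph limits. It also proves~\eqref{eq:strong} for almost every
lifting when $m$ is fixed and $M\to\infty$, and a pairing argument
proves~\eqref{eq:strong} for every lifting when $m\leq3$.

Inequality~\eqref{eq:strong} for arbitrary liftings with $m\geq4$ and $M\geq3$
remains unproved. The switching argument does not extend to it directly. If the
constraints $A_f=B_f$ are replaced by $\pi_f(A_f)=B_f$, the pair of colors
changes along the path, and the parity argument of Lemma~\ref{lem:switch} is
lost.

\appendices
\section{An Example for the Standard Mapping}

The proof of~\eqref{eq:strong} in~\cite{SH} rests on a ``standard mapping,''
claimed to be an injection from the terms of $\perm(\lift)$ to the terms of
$\perm(\theta)^M$. A term is split into $M$ sub-products, the $k$th consisting of
its entries in the rows $(1,k),\dots,(m,k)$. In each sub-product the entry from
the first block column is listed first, and the others follow in row order. The
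candidate images are the terms of $\perm(\theta)^M$ with the same exponent matrix
and the same first entries. Reading from left to right, one discards a candidate
when it disagrees with the given term at a place where another candidate agrees.

In this appendix only, we use the notation of~\cite{SH}:
\[
 \theta=\begin{bmatrix}a&b&c\\ d&e&f\\ g&h&i\end{bmatrix},
\]
and a subscript on an entry gives its row within its block. Let $M=4$ and, in
cycle notation,
\[
 \pi_{23}=(1\,2\,3\,4),\qquad \pi_{32}=(1\,2),\qquad \pi_{33}=(1\,4\,3),
\]
with the identity in all other positions. Then $\perm(\lift)$ contains the two
terms
\begin{align*}
 U&=(d_1b_1h_1)(g_2c_2f_2)(d_3b_3i_3)(g_4c_4e_4),\\
 V&=(d_1b_1i_1)(g_2c_2e_2)(d_3c_3h_3)(g_4b_4f_4),
\end{align*}
both equal to $b^2c^2d^2efg^2hi$. They have the same four candidates:
sub-products $1$ and $3$ are $dbi$ and $dch$ in either order, and sub-products
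$2$ and $4$ are $gce$ and $gbf$ in either order.

For both terms, the entry $b_1$ leaves two candidates. The next place at which
these two differ is the second entry of the second sub-product. There both $U$
and $V$ have $c_2$, which selects the candidate $V$. As worded in~\cite{SH}, the
rule proceeds to the second sub-product only if the first agrees with that of the
remaining candidates, so it assigns no image to $U$. If that requirement is
dropped, it sends both $U$ and $V$ to $V$. The example affects only the mapping:
this lifting satisfies~\eqref{eq:strong} by Theorem~\ref{thm:three}.

\end{document}
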